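# Strong Lower Bounds for Action-Tree Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Kalyanakrishnan [2017] showed that a deterministic variant of Policy Iteration (PI) solves every Markov Decision Problem (MDP) with $n$ states and $k=2^l$ actions in at most $k^{0.7207n}$ iterations. Their algorithm arranges the actions in a binary tree, examines states in batches of 7, and switches only to the closest improving actions. We ask how much more this method can yield. When ties between equally close actions are broken by any fixed order, we construct MDPs on which the algorithm visits $k^{n/7}$ policies (for $n$ divisible by 7 and $l$ even). Changing the batch size can improve only the constant in the exponent: for every batch size from 2 to $n$ and every $k=2^l\ge4$, their switching rule can visit $k^{n/36}$ policies. These MDPs have discount factors close to 1. We also show that no choice of states makes the underlying recursion polynomial. For $n\ge 2l$, there is an MDP with discount factor $3/4$ on which *every* PI algorithm that gives priority to the closest improving actions visits at least $k^{\log_2\lfloor n/(2l)\rfloor}$ policies. This is nearly tight when $l=n^{o(1)}$, since well-informed choices need at most $k^{\log_2(n+1)}$ on any MDP.

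## 1 Introduction

Policy Iteration (PI) [Howard, 1960] computes an optimal policy for a Markov Decision Problem (MDP) by repeatedly switching some states to improving actions. With $n$ states and $k$ actions, it can visit at most $k^n$ policies. Bounds of this kind, which involve only $n$ and $k$, are called *strong*.

Gupta and Kalyanakrishnan [2017] obtained the first exponential improvement on this bound for deterministic PI with general $k$. They place the actions at the leaves of a binary tree of depth $l=\log_2k$. Choosing a half of the action set at each state amounts to choosing a vertex of an $n$-dimensional cube, and evaluating this vertex is a problem of depth $l-1$. A cube algorithm that needs $t$ evaluations therefore gives an MDP algorithm that needs at most $t^l$. With Batch-Switching PI (BSPI) [Kalyanakrishnan *et al.*, 2016] and batches of 7 states, the bound is $k^{0.7207n}$.

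There is a natural reason to suspect that this analysis is very wasteful. It charges the worst case for each of exponentially many recursive calls. Yet all the calls draw on the same $nk$ state-action pairs, and each call inherits the progress made by its predecessors. One might hope that on actual MDPs the costs of the levels do not multiply, so that the true complexity is, say, $2^{O(n)}\cdot\text{poly}(k)$. One might also hope to gain from larger batches, or from a better way of choosing states.

In this paper, we limit all three hopes. We build MDPs on which the algorithm runs a binary counter with $\Omega(n\log k)$ digits, even when all the states form a single batch. We also build MDPs on which the recursion is quasi-polynomially slow however the states are chosen.

Section 2 states our results alongside earlier ones. Section 3 defines the algorithms and gives a tool for constructing MDPs. Section 4 contains the lower bounds, and Section 5 lists what remains open.

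## 2 Related Work and Contribution

Table 1 summarises our results. Tree-BSPI($b$) is the switching rule given by Gupta and Kalyanakrishnan [2017, Section 4.2], applied with batch size $b$. A *recursive PI algorithm* is one that runs an arbitrary PI algorithm on each cube of their recursion, and Recursive-BSPI($b$) is the one that runs BSPI. Precise definitions are in Section 3.1.

**Table 1:** Worst-case number of policies visited, for $k=2^l\ge4$. The lower bounds in the first four rows hold for every fixed preference order on actions. The one in the last row holds for arbitrary tie-breaking.

| Algorithm | Conditions | Lower bound (this paper) | Upper bound |
|---|---|---|---|
| Tree-BSPI(7) | $7\mid n$, $l$ even | $k^{n/7}$ | $k^{0.7207n}$ |
| Tree-BSPI($n$) | $n\ge3$, $l$ even | $k^{(n-2)/8}$ | $k^n$ |
| Tree-BSPI($b$) | $2\le b\le n$ | $k^{n/36}$ | $k^n$ |
| Recursive-BSPI($b$) | $\gamma=3/4$ | $k^{\lfloor n/(2b)\rfloor}$ | $k^n$ |
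| Best recursive PI | $\gamma=3/4$, $n\ge 2l$ | $k^{\log_2\lfloor n/(2l)\rfloor}$ | $k^{\log_2(n+1)}$ (this paper) |

A sharper analysis of BSPI [Taraviya and Kalyanakrishnan, 2019] is reported to reduce the exponent $0.7207n$ to $0.7019n$ [Ashutosh *et al.*, 2020]. Our results show that no analysis can reduce it to $o(n)$.

Exponential lower bounds in $n$ are known for Simple PI [Melekopoglou and Condon, 1994] and for Howard's PI [Fearnley, 2010; Hollanders *et al.*, 2012]. Zhong and Ye [2026] recently proved one for Howard's PI on deterministic 2-action MDPs. Padded with useless actions, their example gives $2^{\Omega(n)}$ for Tree-BSPI($n$), with no growth in $k$. Ashutosh *et al.* [2020] prove a bound of $\Omega(k^{n/2})$ for a PI variant designed to be slow, and $\Omega(k\cdot2^n)$ for Simple PI with index-based action selection. We know of no earlier lower bound for the action-tree algorithms in which the base of the exponent grows with $k$.

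For a fixed discount factor, the usual greedy form of Howard's PI is strongly polynomial [Ye, 2011], and takes $O(nk)$ iterations [Scherrer, 2016]. The last two rows of Table 1 show that the recursion loses this property.

We borrow several ideas. Our counters are stored twice, and a disagreement between the copies resets the lower digits, as in the work of Ashutosh *et al.* [2020]. They also use chains in which only one state is improvable at a time. To delay a profitable switch, we repeatedly reopen a cycle that is about to close, following Friedmann [2009] and Fearnley [2010]. The change of variables in Lemma 2 is in the spirit of hidden Minkowski matrices [Mangasarian, 1976]. Our main new step is to make a single pair of states hold and delay a separate digit at every second level of the action tree. This is what puts the factor $\log k$ in the exponent.

## 3 MDPs and the Action Tree

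### 3.1 Definitions and Properties

**MDP.** An MDP $(S,A,R,T,\gamma)$ has $n\ge2$ states, $k$ actions, rewards $R(s,a)$, transition probabilities $T(s,a,s')$, and a discount factor $\gamma\in[0,1)$. A policy $\pi:S\to A$ has action values
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),$$
where $V^\pi(s)=Q^\pi(s,\pi(s))$. We call $a$ *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$, and *worse* if $Q^\pi(s,a)<V^\pi(s)$.

We use the following standard facts [Puterman, 1994]. Switching to improving actions gives a strictly dominating policy. If no action taken by $\pi'$ is improving for $\pi$, then $V^\pi\ge V^{\pi'}$. If every action not taken by $\pi$ is worse, then $\pi$ is the only optimal policy.

**Action tree.** Throughout, $k=2^l$. Actions are $l$-bit strings, viewed as the leaves of a complete binary tree. The bits have *levels* $l,l-1,\dots,1$ from left to right. The *distance* between two actions is the highest level at which they differ.

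**Blocks.** The states are partitioned into *batches* of size $b$, except that one batch may be smaller. We number the batches in the order of priority used by BSPI. *Block* $(i,j)$ consists of the level-$j$ bits of the states in batch $i$. Given a policy $\pi$, an action $a$ at a state $s$ of batch $i$ *belongs to* block $(i,j)$ if its distance from $\pi(s)$ is $j$.

**Algorithms.** In each iteration, the following algorithms find the earliest block to which an improving action belongs, and switch only to improving actions of that block.

- **Tree-BSPI($b$)** orders blocks first by batch and then by level. It switches every state that has an improving action in the block. For $b=n$, this is Howard's selection of states combined with the tree rule.
- **Recursive-BSPI($b$)** does the same, but orders blocks first by level and then by batch.
- A **recursive PI algorithm** has a single batch. It may switch any non-empty set of states to any improving actions of the block, and may use full knowledge of the MDP to do so.

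The first is the explicit switching rule of Gupta and Kalyanakrishnan, and the second is the literal reading of their recursion. The two coincide when $b=n$.

**Ties.** Gupta and Kalyanakrishnan choose among equally close improving actions by a fixed rule. For the first two algorithms, we take this rule to be an arbitrary fixed preference order on each state's actions. Exchanging the children of a tree node preserves distances. Hence we may assume that *the leftmost leaf of every subtree is the most preferred action in that subtree*.

For a policy $\pi$ and a block $B$, let the *face* $F(\pi,B)$ be the set of policies that agree with $\pi$ on the bits of $B$ and of all later blocks. A face restricts each state to a subtree, and so is itself the policy set of an MDP.

**Lemma 1.** *Let $\rho\in F(\pi,B)$, and suppose that under $\rho$, every other action available in this face is worse. Then each of the algorithms above, started at $\pi$, reaches $\rho$ without leaving the face. If an improving action for $\rho$ belongs to $B$, the next iteration uses block $B$.*

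*Proof.* The other actions available in the face are exactly those that belong to blocks earlier than $B$. As long as one of them is improving, the algorithm stays in the face. It therefore reaches an optimal policy of the face, and $\rho$ is the only one. At $\rho$, no block earlier than $B$ has an improving action. □

### 3.2 Affine Systems Induce MDPs

We find it convenient to specify MDPs through affine functions whose coefficients may have either sign.

**Construction.** Partition the states into *gates* of size 1 or 2. Each gate $G$ has a real *output* $y_G$. Give each state-action pair a *weight* $\lambda_{s,a}\in(0,1]$ and an affine function $f_{s,a}(y)$. We require the absolute values of the coefficients of $y$ in $f_{s,a}$ to sum to at most $1/(2n)$. For $s\in G$, the *score* of $a$ is
$$\sigma(s,a)=\lambda_{s,a}\,\big(f_{s,a}(y)-y_G\big).$$
The outputs under a policy $\pi$ are determined by
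$$\sum_{s\in G}\sigma(s,\pi(s))=0\quad\text{for every gate }G.\tag{1}$$
In other words, $y_G$ is the weighted average of the functions chosen in $G$. This averaging map is a contraction, so (1) has a unique solution.

**Lemma 2.** *There is an MDP on the same states and actions in which, for all $\pi$, $s$ and $a$, the sign of $Q^\pi(s,a)-V^\pi(s)$ is the sign of $\sigma(s,a)-\sigma(s,\pi(s))$. If all weights are 1, its discount factor is $3/4$.*

*Proof.* For $V\in\mathbb R^S$, put $\bar V=\frac1{2n}\sum_{s'}V(s')$ and $z_s=V(s)-\bar V$. Let $y_G$ be the mean of $z$ over $G$. Fix $s\in G$ and $a$, write $\lambda=\lambda_{s,a}$, and define
$$E_{s,a}(V)=\sigma(s,a)-(z_s-y_G)=(1-\lambda)(y_G+\bar V)+\lambda\big(\bar V+f_{s,a}(y)\big)-V(s).$$

The term $y_G+\bar V$ is the mean of $V$ over $G$. Each output has coefficients in $V$ that lie in $[-1,1]$ and sum to $1/2$. Hence the coefficients of $V$ in $\bar V+f_{s,a}(y)$ are non-negative and sum to at most $3/4$. It follows that
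$$E_{s,a}(V)=\alpha_0+\sum_{s'}\alpha_{s'}V(s')-V(s),$$
where $\alpha_{s'}\ge0$ and $\sum_{s'}\alpha_{s'}=1-\delta$ for some $\delta\ge\lambda/4$.

Let $\gamma=1-\frac14\min_{s,a}\lambda_{s,a}$ and $\kappa=(1-\gamma)/\delta\in(0,1]$. Define
$$R(s,a)=\kappa\alpha_0,\qquad \gamma\,T(s,a,s')=\kappa\alpha_{s'}+(1-\kappa)\,\mathbb 1[s'=s].$$
The numbers $\gamma T(s,a,s')$ sum to $1-\kappa\delta=\gamma$, so $T(s,a,\cdot)$ is a distribution. Moreover, $Q^\pi(s,a)-V^\pi(s)=\kappa E_{s,a}(V^\pi)$.

Now take $V=V^\pi$. Since $E_{s,\pi(s)}=0$, we have $z_s-y_G=\sigma(s,\pi(s))$. Summing over $G$ gives (1), and substituting back gives $E_{s,a}=\sigma(s,a)-\sigma(s,\pi(s))$. □

We shall specify only some actions, which we call *used*. Every other action has weight 1 and a very negative constant function. It is then worse under every policy made of used actions, and we may ignore it. States that we do not mention are singleton gates with one used action.

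## 4 Lower Bounds

The first two constructions implement a counter $x\in\{0,1\}^N$, in which position 1 is the least significant. Both use the constants
$$w=\frac1{4n^2l},\qquad \mu_r=(4/w)^r\quad(r\ge0).$$

### 4.1 A Counter for Small Batches

**Construction.** Suppose that we have $2N$ bits $e_1^+,e_1^-,e_2^+,e_2^-,\dots,e_N^+,e_N^-$ of the policy that lie in strictly increasing blocks. Suppose also that no state owns both a $+$ bit and a $-$ bit. In used actions, all other bits are 0. All gates are singletons, and all weights are 1.

Let $D$ be the sum of the outputs of states owning $+$ bits, minus the sum of the outputs of states owning $-$ bits. The function $f_{s,a}$ has one term for each bit $e_r^\pm$ of $s$. This term is $\mu_r$ if the bit is 1 in $a$, and $wD$ if it is 0. The coefficients sum in absolute value to at most $lwn\le1/(2n)$. Let $\pi[x]$ be the policy with $e_r^+=e_r^-=x_r$ for all $r$.

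**Theorem 3.** *For every fixed preference order, there are MDPs with $\gamma=3/4$ on which*

1. *Tree-BSPI($b$), for $b\ge2$, visits at least $2^{\lfloor n/b\rfloor\lfloor l/2\rfloor}$ policies;*
2. *Recursive-BSPI($b$), for $b\ge1$, visits at least $k^{\lfloor n/(2b)\rfloor}$ policies.*

*Proof.* We show that the run leads from $\pi[x]$ to $\pi[x+1]$. Let $t$ be the lowest position with $x_t=0$, and let $B$ be the block of $e_t^-$. Obtain $\rho$ from $\pi[x]$ by setting $e_t^+=1$ and $e_r^\pm=0$ for $r<t$.

Under $\rho$ we have $D=\mu_t-wD$, and so $\mu_{t-1}<wD<\mu_t$. Thus 0 is strictly the better value for bits at positions below $t$, and 1 is strictly the better value at position $t$. By Lemma 1, the run reaches $\rho$ and then switches the owner of $e_t^-$. The leftmost leaf of the new subtree is improving and is therefore chosen. The resulting policy is $\pi[x+1]$. Hence the run from $\pi[0^N]$ visits at least $2^N$ policies.

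For (1), take two states from each complete batch. For $1\le j\le\lfloor l/2\rfloor$, the first supplies a $+$ bit at level $2j-1$, and the second a $-$ bit at level $2j$. For (2), take one state from each of $2\lfloor n/(2b)\rfloor$ complete batches, with alternating signs starting from $+$, and use all $l$ of their bits. □

### 4.2 A Counter for Every Batch Size

The counter above uses at most one bit per block. If several digits shared a block, they would be switched together. We now use two-state gates to make the higher digits wait. Let $3\le b\le n$ and $l\ge2$, and put
$$q=\lfloor n/b\rfloor,\qquad L=\lfloor l/2\rfloor,\qquad m=\lfloor(b+1)/4\rfloor,\qquad N=qLm.$$
We use only the $q$ complete batches, and renumber them $1,\dots,q$.

**States.** Identify the counter positions $1,\dots,N$ with the triples $(i,j,h)$, in lexicographic order, where $1\le i\le q$, $1\le j\le L$ and $1\le h\le m$. *Stage* $(i,j)$ consists of the $m$ positions that begin with $i,j$. *Column* $c=(i,h)$ consists of the $L$ positions $(i,j,h)$.

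Each column $c=(i,h)$ has two gates in batch $i$, called $c^+$ and $c^-$. A gate consists of a *guard* and a *runner*, except that when $h=1$, the gate $c^+$ has only a runner. Thus we need $4m-1\le b$ states per batch.

**Actions.** Used actions are words of $L$ letters. Letter $j$ occupies levels $2j$ and $2j-1$, and represents position $(i,j,h)$. If $l$ is odd, the top bit is 0. The letters are encoded as follows.

| State | Letter $0$ | Letter $1$ | Letter $*$ |
|---|---|---|---|
| Guard | 00 | 01 | 10 |
| Runner | 00 | 10 | not used |

The *digit* of the letter $1$ is 1, and the digit of $0$ and $*$ is 0. Let $[a]$ be the binary number formed by the digits of the word $a$, with letter $L$ the most significant. The weight of $a$ is $\epsilon^{[a]}$, for a small $\epsilon>0$. Consequently, the output of a gate is governed by the state with the smaller number.

Note that a switch at level $2j$ takes the runner between $0$ and $1$, but takes the guard between $\{0,1\}$ and $*$. A waiting digit will be held back by sending the guard to $*$ just as the runner advances to $1$.

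**Functions.** Let $D_c=y_{c^+}-y_{c^-}$, $D=\sum_cD_c$, and $\nu_r=4^{-r}$. Both states of a gate assign a word $a$ the same function $f(a)$, which is a sum over the letters of $a$. The letter at position $r$ contributes the following, where $0<\eta\le w$.

| Gate | Letter $1$ | Letter $0$ | Letter $*$ | *Bonus* $\beta$ |
|---|---|---|---|---|
| $c^+$ | $\mu_r$ | $wD-\nu_r$ | $wD-\nu_r+\eta\beta$ | $-D-2\nu_r$ |
| $c^-$ | $\mu_r$ | $wD$ | $wD+\eta\beta$ | $1-(D-D_c)$ |

The coefficients sum in absolute value to at most $L(w+\eta)n\le1/(2n)$, so Lemma 2 applies. Let $\pi[x]$ be the policy in which every state plays the star-free word that $x$ induces on its column.

**Comparing actions.** We need to examine only policies in which each gate is of one of two types.

- A gate is *even* if it is a singleton, or if its states play the same word. Its current scores are then zero. An action is improving if it has a larger $f$ than the current word, and worse if it has a smaller $f$.
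- A gate is *split* if its *low* state plays $a_0$ and its *high* state plays $a_1$, with $[a_0]<[a_1]$.

Fix such a policy. Its outputs are the fixed point of a contraction that depends continuously on $\eta$ and on the weight ratios. As $\epsilon\to0$, they converge to a vector $y^\eta$, in which each split gate outputs $f(a_0)$. As $\eta\to0$, this vector converges in turn to the *nominal* outputs, in which stars contribute the same as zeros.

We first fix $\eta$ so small that every strict nominal inequality between values of $f$, and every strict nominal sign of a bonus, also holds at $y^\eta$. Words with the same digits differ only by $\eta$ times their bonuses, and are compared through the signs of these. We then fix $\epsilon$ small enough for the next lemma, and for the strict comparisons at $y^\eta$ to hold at the actual outputs. Both choices are possible because there are finitely many policies and words.

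For a split gate, let $\Delta(a)$ be the value of $f(a)-f(a_0)$ at $y^\eta$.

**Lemma 4.** *Consider a split gate with $\Delta(a_1)\ne0$. For all sufficiently small $\epsilon$, the following hold.*

*(a) If $[a]<[a_1]$, then at either state, $a$ is improving if $\Delta(a)>0$ and worse if $\Delta(a)<0$.*

*(b) Let $\Delta(a_1)>0$. At the low state, $a$ is improving if $\Delta(a)>0$. At the high state, $a$ is worse if $[a]>[a_1]$, and also if $[a]=[a_1]$ and $\Delta(a)<\Delta(a_1)$.*

*(c) Let $\Delta(a_1)<0$. At the low state, $a$ is worse if $\Delta(a)<0$.*

*(d) If $a_0$ is star-free, then at the high state it is improving if $\Delta(a_1)<0$, and worse if $\Delta(a_1)>0$.*

*Proof.* Every word $a$ has score $\epsilon^{[a]}(\Delta(a)+o(1))$. By (1), the current score of the low state is the negative of that of the high state. Thus both have order exactly $\epsilon^{[a_1]}$, and the current score of the high state has the sign of $\Delta(a_1)$. Parts (a)–(c) follow by comparing orders and signs. For (d), the score of $a_0$ is the current score of the low state. □

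**Lemma 5.** *For every $x\ne1^N$, the run of Tree-BSPI($b$) from $\pi[x]$ reaches $\pi[x+1]$.*

*Proof.* Let $t$ be the lowest position with $x_t=0$, let $(i,j)$ be its stage, and let $B$ be block $(i,2j)$. In a face before $B$, the free bits are all the bits of earlier batches, together with levels $1,\dots,2j-1$ of batch $i$. Later batches remain as in $\pi[x]$ throughout.

For a gate in batch $i$, let $r$ be its position in stage $(i,j)$, and let $p$ be the word formed by its letters above $j$. The prefix $p$ also stays fixed. We write $\mathbf 0$, $\mathbf 1$ and $\boldsymbol *$ for constant words of length $j-1$, and $u$ for an arbitrary used word of that length. All the letters below $j$ represent positions below $t$.

We identify two policies $\rho$ and $\rho'$ through which the run must pass.

*Step 1: the run reaches $\rho$.* Let $\rho$ agree with $\pi[x]$, except at the guards of batch $i$ with $x_r=0$. Such a guard plays $p1\mathbf 0$ in a $+$ gate, and $p1\boldsymbol *$ in a $-$ gate. Its runner still plays $p0\mathbf 1$. Clearly $\rho\in F(\pi[x],B)$.

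Nominally, every gate outputs the function of the word induced by $x$. Thus $D_c$ is minus the sum of $\nu_{r'}$ over the zero positions $r'$ of column $c$, and
$$\nu_t\le-D\le\tfrac43\nu_t.$$
This has three consequences.

- Raising the digit at any position $r'$ increases $f$ by an amount in $[\mu_{r'},\mu_{r'}+1]$. Hence $f(a)$ increases strictly with $[a]$.
- In $+$ gates, the bonus is positive at positions above $t$, and negative at all other positions.
- In $-$ gates, every bonus is positive.

We check that all other actions in the face are worse. Gates in earlier batches are even and play only ones, which is strictly best. An even gate in batch $i$ with $x_r=1$ plays $p1\mathbf 1$, which is strictly best among words with prefix $p$. A singleton with $x_r=0$ plays $p0\mathbf 1$, which is strictly best among the words $p0u$.

The remaining gates are split, with the runner low and $\Delta(a_1)>0$. For $u\ne\mathbf 1$, the word $p0u$ is worse at both states by Lemma 4(a). The word $p0\mathbf 1$ is worse at the guard by (d). Every other word $p1u$ is worse at the guard by (b): either $u$ contains a 1, or it earns a smaller total bonus than the guard's current word. By Lemma 1, the run reaches $\rho$.

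*Step 2: the iteration at $\rho$.* Gates with $x_r=1$ have no improving action in $B$. Each runner with $x_r=0$ has one, namely any $p1u$. This is immediate for a singleton, and follows from Lemma 4(b) otherwise.

For a guard with $x_r=0$, the actions in $B$ are the words $p{*}u$. By (a), those with $u\neq\mathbf 1$ are worse, while $p{*}\mathbf 1$ is improving if the bonus at $r$ is positive and worse if it is negative.

Hence all runners with $x_r=0$ switch to letter $1$. All guards with $x_r=0$ switch to $*$, except the guard of the $+$ gate at $t$, if that gate has one. Call the resulting policy $\pi'$.

*Step 3: the run reaches $\rho'$.* Under $\rho'$, all states of the counter in earlier batches play only zeros. Batch $i$ plays as follows.

| Case | Gate | Guard | Runner |
|---|---|---|---|
| I | $r<t$, two states | $p0\mathbf 0$ | $p1\mathbf 1$ |
| II | $r<t$, singleton | none | $p1\mathbf 0$ |
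| III | $r>t$ and $x_r=1$; or the $+$ gate at $t$ | $p1\mathbf 0$, if present | $p1\mathbf 0$ |
| IV | $r>t$ and $x_r=0$ | $p{*}\mathbf 0$ | $p1\mathbf 0$ |
| V | the $-$ gate at $t$ | $p{*}\boldsymbol *$ | $p1\mathbf 0$ |

A singleton holds the first position of the stage, so it falls under II or III. By Step 2, $\rho'\in F(\pi',B)$.

The digits that govern the two gates of a column now agree, except at $t$ and, if case II occurs, at its position $r_0<t$. At these positions the $+$ gate has digit 1 and the $-$ gate has digit 0. Nominally,
$$D=(\mu_t-wD)+(\mu_{r_0}-wD)-\xi,\qquad 0\le\xi\le\tfrac13,$$
where $\xi$ collects the terms $\nu_{r'}$, and the second bracket is present only if case II occurs. Since $\mu_{r_0}\le w\mu_t/4$, we get $\mu_t/2\le D\le\mu_t$. In particular,
$$2\mu_{t-1}\le wD<\mu_t.$$
Therefore raising a digit decreases $f$ at positions below $t$, and increases $f$ at all other positions.

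Also, $D_c\le0$ for every column $c$ other than the column of $t$. For these columns $D-D_c\ge D>1$, whereas for the column of $t$ we have $D-D_c\le0$. It follows that *all bonuses are negative, except in the gate of case V, where all are positive.*

We again check the other actions in the face.

- Gates in earlier batches are even, and the all-zero word is strictly best.
- In case I, the guard is low, and its word is strictly best among those with prefix $p$. So $\Delta(a_1)<0$, and all other words with prefix $p$ are worse at the guard by Lemma 4(c). At the runner, $p1u$ is worse for $u\ne\mathbf 1$ by (a).
- In case II, the gate is even, and $p1\mathbf 0$ is strictly best among the words $p1u$.
- In case III, the gate is even, and $p1\mathbf 0$ is strictly best among all words with prefix $p$.
- In cases IV and V, the guard is low and $\Delta(a_1)>0$. The guard's word is strictly best among the words $p{*}u$, so the others are worse by (a). At the runner, $p1u$ is worse for $u\ne\mathbf 0$ by (b).

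By Lemma 1, the run reaches $\rho'$.

*Step 4: the iteration at $\rho'$.* We determine the switches in block $B$.

- In case I, the guard has no improving action in $B$, as shown above. For the runner, $p0\mathbf 0$ is improving by (d).
- In case II, $p0\mathbf 0$ is improving.
- In case III, no action in $B$ is improving.
- In case IV, the bonus is negative, so $\Delta(p0\mathbf 0)>0$. By (a), $p0\mathbf 0$ is improving at both states.
- In case V, the bonuses are positive, so $\Delta(p0u)<0$ for every $u$. By (a), these words are worse at both states, and the runner does not move. For the guard, $p1\mathbf 0$ is improving by (b).

In cases I, II and IV, $p0\mathbf 0$ is the leftmost leaf of the subtree being entered, so it is chosen. In case V, the guard's improving actions in $B$ all lie in the subtree of words $p1u$. The leftmost leaf of this subtree is $p1\mathbf 0$, so it is chosen.

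Every gate is now even and star-free. Its digits are 0 below $t$, 1 at $t$, and those of $x$ above $t$. This is the policy $\pi[x+1]$. □

### 4.3 Complexity

**Theorem 6.** *Let $k=2^l\ge4$ and $2\le b\le n$, and fix any preference order on actions. There is an $n$-state, $k$-action MDP on which Tree-BSPI($b$), from a suitable initial policy, visits at least $k^{n/36}$ policies. For $b\ge3$, the number visited is at least*
$$2^{\lfloor n/b\rfloor\,\lfloor(b+1)/4\rfloor\,\lfloor l/2\rfloor}.$$
*In particular, for even $l$, it is at least $k^{n/7}$ if $b=7$ divides $n$, and at least $k^{(n-2)/8}$ if $b=n\ge3$.*

*Proof.* For $b\ge3$, Lemma 5 shows that the run from $\pi[0^N]$ visits all $2^N$ policies $\pi[x]$. We have $\lfloor n/b\rfloor\ge n/(2b)$, $\lfloor(b+1)/4\rfloor\ge b/6$, and $\lfloor l/2\rfloor\ge l/3$. Hence $N\ge nl/36$. For $b=2$, Theorem 3 gives an exponent of $\lfloor n/2\rfloor\lfloor l/2\rfloor\ge nl/9$. The special cases follow by substitution. □

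If only one batch is used in the construction, the two orders on blocks produce the same run. Hence for $b\ge3$, Recursive-BSPI($b$) can visit $2^{\lfloor(b+1)/4\rfloor\lfloor l/2\rfloor}$ policies. Together with Theorem 3, this gives it a lower bound of $k^{\Omega(\max(b,\,n/b))}$, which is $k^{\Omega(\sqrt n)}$ for every batch size.

Theorem 6 also extends, at the cost of one more state, to the rule that picks the largest $Q$-value among the closest improving actions. Append an absorbing state with zero reward. In Lemma 2, we may then choose each $\kappa\in(0,1]$ freely, take $\gamma$ close to 1, and send the remaining probability to this state. The scores do not change. If $\kappa$ decreases steeply enough from left to right along the leaves, then in any subtree the leftmost improving action has the largest $Q$-value. Similar rescaling is used by Disser and Mosis [2023].

### 4.4 Arbitrary Recursive PI Algorithms

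We now drop all assumptions on how states and actions are chosen within a level.

**Construction.** Let $n\ge2l$ and $g=\lfloor n/(2l)\rfloor$. For $1\le j\le l$, *chain* $j$ has $2g$ states, each a singleton gate with weights 1. Each of these states has two used actions, *off* and *on*, at distance $j$ from each other. The $h$-th state of chain $j$ has the value
$$v_{j,h}=\begin{cases}0&\text{if it is off,}\\ 2v_{j,h-1}-1&\text{if it is on.}\end{cases}$$
The inputs to the chains are $v_{l,0}=1$ and $v_{j-1,0}=\sum_{h=1}^{2g}(-1)^{h-1}v_{j,h}$.

To apply Lemma 2, list the states of chains $l,l-1,\dots,1$ in order. Let the output of the $d$-th state in this list be its value $v$ multiplied by $(4n^2)^{-d}$. Each state depends only on earlier ones, so its coefficients sum in absolute value to at most $2n/(4n^2)=1/(2n)$. The scaling preserves all comparisons, and we obtain an MDP with $\gamma=3/4$.

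**Theorem 7.** *(1) On this MDP, from the all-off policy, every recursive PI algorithm visits at least $g^l=k^{\log_2\lfloor n/(2l)\rfloor}$ policies.*

*(2) On every $n$-state MDP with $k=2^l$ actions, from every initial policy, some sequence of choices allowed to a recursive PI algorithm reaches an optimal policy after visiting at most $(n+1)^l=k^{\log_2(n+1)}$ policies.*

*Proof.* (1) We prove the following by induction on $j$. If $v_{j,0}=1$ and chains $1,\dots,j$ are entirely off, then at least $g^j$ policies are visited before the run stops or switches a state in a higher chain. For $j=0$, the current policy suffices.

Let $j\ge1$, and suppose that exactly the first $h$ states of chain $j$ are on. These states have value 1, and the others have value 0. If $h<2g$, the only improvable state of the chain is state $h+1$. The chain must therefore pass through $h=0,1,\dots,2g$ before any higher chain moves.

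For even $h$, we have $v_{j-1,0}=0$. If the lower chains are entirely off, all their inputs and values are 0, and *on* is worse at each of their states. By Lemma 1, they are entirely off when chain $j$ next switches. This switch makes $h$ odd and $v_{j-1,0}=1$. By induction, at least $g^{j-1}$ policies are visited with this value of $h$. There are $g$ odd values of $h$, which proves the claim. Taking $j=l$ gives (1).

(2) We show by induction that an MDP whose action trees have depth $j$ can be solved by visiting at most $(n+1)^j$ policies. The case $j=0$ is trivial. For $j\ge1$, fix an optimal policy $\pi^\star$. Solve the subproblem given by the current top bits, and let $\pi$ be the result.

If $\pi$ is not optimal, then $\pi^\star(s)$ is improving at some state $s$. As the subproblem has been solved, this action lies at distance $j$. Switch $s$ to it and repeat. Each repetition makes one more top bit agree with $\pi^\star$, and changes no other top bit. Hence at most $n+1$ subproblems are solved. □

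When $l=n^{o(1)}$, both bounds in Theorem 7 are $k^{(1\pm o(1))\log_2n}$. For example, with $k=n$, every recursive PI algorithm visits $n^{(1-o(1))\log_2n}$ policies on our MDP. By contrast, the usual form of Howard's PI solves it from the same start in at most $n$ iterations: after $d$ iterations, the first $d$ states in the list take their optimal actions.

## 5 Conclusion

We have shown that the costs of the levels of the action tree do multiply on actual MDPs. With a fixed preference order on actions, the worst case of the switching rule of Gupta and Kalyanakrishnan is $k^{\Theta(n)}$ for every batch size from 2 to $n$. For their batch size of 7, the constant in the exponent lies between $1/7$ and $0.7207$. A better PI algorithm on the cubes could reduce the cost, but no such algorithm can make the recursion polynomial in $n$ and $k$, even at a fixed discount factor.

Several questions remain. We have not determined the exact constant for any batch size. Theorem 6 relies on the action chosen upon entering a subtree, and does not cover random tie-breaking. For Recursive-BSPI($b$), our exponent is linear in $n$ only when $b$ is bounded or proportional to $n$. Finally, our bounds concern PI alone. They do not address the recursive version of the Fibonacci Seesaw [Szabó and Welzl, 2001], which does not follow an improving path.

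## References

[Ashutosh *et al.*, 2020] Kumar Ashutosh, Sarthak Consul, Bhishma Dedhia, Parthasarathi Khirwadkar, Sahil Shah, and Shivaram Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. In *Proceedings of CDC 2020*. arXiv:2009.07842.

[Disser and Mosis, 2023] Yann Disser and Nils Mosis. A unified worst case for classical simplex and policy iteration pivot rules. In *Proceedings of ISAAC 2023*.

[Fearnley, 2010] John Fearnley. Exponential lower bounds for policy iteration. In *Proceedings of ICALP 2010*, pages 551–562.

[Friedmann, 2009] Oliver Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proceedings of LICS 2009*.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proceedings of IJCAI 2017*, pages 1788–1794.

[Hollanders *et al.*, 2012] Romain Hollanders, Jean-Charles Delvenne, and Raphaël M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *Proceedings of CDC 2012*, pages 5997–6002.

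[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Utkarsh Mall, and Ritish Goyal. Batch-switching policy iteration. In *Proceedings of IJCAI 2016*, pages 3147–3153.

[Mangasarian, 1976] Olvi L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Mathematical Programming*, 10:263–270, 1976.

[Melekopoglou and Condon, 1994] Mary Melekopoglou and Anne Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *INFORMS Journal on Computing*, 6(2):188–192, 1994.

[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Scherrer, 2016] Bruno Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3):758–774, 2016.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS 2001*, pages 547–555.

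[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proceedings of UAI 2019*, PMLR 115:519–529.

[Ye, 2011] Yinyu Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

[Zhong and Ye, 2026] Han Zhong and Yinyu Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy, 2026. arXiv:2609.40147.
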